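# The Price of Compressing Curvature: Tight Communication Bounds for Second-Order Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** FLECS-CGD (Agafonov, Erraji and Takáč) compresses both gradients and sketched Hessians, so that a second-order round costs about as many bits as a first-order round. We show that on nonconvex problems no method with such messages can keep the rate of Newton's method, and we determine the loss. For $n\ge C\log d$ workers and an objective on $\mathbb R^d$ with Lipschitz gradient and Hessian, finding an $\varepsilon$-stationary point takes
$$\widetilde\Theta\big(nd\cdot\min\{\varepsilon^{-7/4},\ d^{1/3}\varepsilon^{-3/2}+d\}\big)$$
bits. The lower bound holds for every randomized protocol, with arbitrary messages and unlimited local computation. The upper bound is attained by a deterministic method whose workers use $O(d)$ memory and sketches with one column.

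## 1 Introduction

We consider the federated learning problem
$$\min_{w\in\mathbb R^d}\Big\{F(w):=\frac1n\sum_{i=1}^n f_i(w)\Big\},\tag{1}$$
where only worker $i$ knows $f_i$, and the workers communicate through a server. The objective is nonconvex, with $L_1$-Lipschitz gradient, $L_2$-Lipschitz Hessian and initial gap $\Delta$. The server must find $w$ with $\|\nabla F(w)\|\le\varepsilon$. Put
$$T=\frac{\Delta\sqrt{L_2}}{\varepsilon^{3/2}},\qquad \kappa=\frac{L_1}{\sqrt{L_2\varepsilon}},\qquad \mathcal N=\min\{\sqrt\kappa\,T,\ d^{1/3}T+d\}.$$

Cubic Newton [19] needs $O(T)$ rounds, which is optimal for oracle methods [7], but it sends $d^2$ numbers per round. Accelerated gradient methods [17] send $d$ numbers per round and need $O(\sqrt\kappa\,T)$ rounds. Compressed Newton methods aim to combine the two advantages. FedNL [23] compresses Hessian differences, FLECS [3] sketches them and keeps the matrices on the server, and FLECS-CGD [2] also compresses the gradients. The nonconvex guarantee in [2] is of first-order type. A global second-order rate with compressed Hessians was recently proved for convex problems [6], with constants that grow with the compression ratio. These results leave open whether $\widetilde O(dT)$ bits per worker can suffice.

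The corresponding oracle question is settled. Following work on lazy Hessians [10], Adil et al. [1] showed that $\widetilde O(d^{1/3}T+d)$ gradients suffice, and Wu et al. [26] proved that the factor $d^{1/3}$ is necessary. In high dimension, $\Omega(\sqrt\kappa\,T)$ gradients are necessary [27, 28]. These lower bounds do not apply to (1). A worker knows its whole function, and its messages need not be derivatives or anything resembling them.

Lower bounds for unrestricted protocols mostly concern convex problems [11, 16, 24, 25] or discrete local search [5]. Quadratic bounds for quadratic objectives were proved for one-round and one-way protocols [4, 8], while the multi-round bounds of [4] restrict the form of the messages. We know of no earlier bound that excludes $\widetilde O(dT+d^2)$ bits per worker for (1).

**Contribution.** Our main result is that every protocol needs $\widetilde\Omega(d\mathcal N)$ bits, even when each $f_i$ is smooth. When only $F$ is assumed smooth, the bound becomes $\widetilde\Omega(nd\mathcal N)$. We also give a method that uses $\widetilde O(d\mathcal N)$ bits per worker, so the last bound is tight in all parameters up to logarithms. The method is a finite-precision version of ideas from [1, 10, 22], and the main novelty is in the lower bounds. These require $n\ge C\log d$; we do not treat a constant number of workers.

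**Organization.** Section 2 defines the model, Section 3 describes the method, and Section 4 states the results. Appendix A gives the iterate update, and Appendix B contains all proofs.

## 2 Preliminaries

Vector norms are Euclidean, and $\|\cdot\|$ is the operator norm on matrices and tensors. The letters $c,C$ denote positive absolute constants. The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides powers of $\log(4nd\kappa T)$. We assume $\kappa,T\ge1$.

**Definition 1.** A $C^2$ function $f$ is *$(L_1,L_2)$-smooth* if $\|\nabla^2f(x)\|\le L_1$ and $\|\nabla^2f(x)-\nabla^2f(y)\|\le L_2\|x-y\|$ for all $x,y$.

**Definition 2.** In a *protocol*, the server exchanges bits with the workers in an order that it chooses adaptively. Each bit is an arbitrary measurable function of the sender's input, its past messages and shared randomness. The server has no input. The protocol *solves* (1) on a class if, for every instance in the class, the server outputs an $\varepsilon$-stationary point with probability at least $2/3$. Its *cost* is the worst-case total number of bits.

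Replacing each $f_i(w)$ by $\varepsilon^{-3/2}L_2^{1/2}f_i\big((\varepsilon/L_2)^{1/2}w\big)$, we may assume
$$L_2=\varepsilon=1,\qquad L_1=\kappa,\qquad\Delta=T.$$

## 3 Lazy Newton Method with Compressed Sketches

As in FLECS, the server stores a Hessian approximation $B$ and the workers store no matrix. The server uses $B$ as a preconditioner and rebuilds it only occasionally.

In one *exchange*, the server obtains $\nabla F(w)$, or $\nabla^2F(w)u$ for a vector $u$ of its choice. The vectors $w,u$ are broadcast on a grid $\zeta\mathbb Z^d$. Each worker rounds its local answer to the grid and sends the integer coordinates modulo an integer $Q$, as in lattice quantization [9]. The server adds the residues. If $Q$ exceeds twice the known bound on the sum, it recovers the sum of the rounded answers, however large the individual answers are.

> **Algorithm 1.**
>
> If $\sqrt\kappa\,T\le d^{1/3}T+d$, set $\delta=\kappa$ and $B=0$, and always skip line 1. Otherwise set $\delta=\lceil d^{2/3}\rceil$. Start from $w_0=0$. For $t=0,1,\dots$:
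>
> 1. If $\delta$ divides $t$, use $d$ exchanges to form a symmetric $B$ with $\|B-\nabla^2F(w_t)\|\le\delta/2$.
> 2. Obtain $g\approx\nabla F(w_t)$. Run Algorithm 2, which returns a vector $p$ labelled *Newton* or *curvature*.
> 3. If the label is Newton and $\|p\|\le1/2$, output $w_t+p$.
> 4. Otherwise choose $u=\pm p/\|p\|$ with $\langle g,u\rangle\le0$. Let $w_{t+1}$ be $w_t+u/2$ rounded to the grid.

**Communication complexity.** Both $1/\zeta$ and $Q$ are polynomial in $nd\kappa T$, so an exchange costs $\widetilde O(d)$ bits per worker. Algorithm 2 makes $\widetilde O(\sqrt\delta)$ exchanges.

**Step complexity.** In an exchange, a worker evaluates one gradient or one Hessian-vector product and stores $O(d)$ numbers. The server spends $O(d^2)$ operations per exchange apart from aggregation, and $O(d^3)$ per rebuild of $B$.

## 4 Complexity Analysis

**Assumption 1.** Each $f_i$ is $C^2$, the average $F$ is $(L_1,L_2)$-smooth, and $F(0)-\inf F\le\Delta$.

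**Theorem 1.** *Under Assumption 1, Algorithm 1 outputs an $\varepsilon$-stationary point using $\widetilde O(d\mathcal N)$ bits per worker.*

The main lower bound holds even on the following smaller class.

**Assumption 2.** Each $f_i$ is $(L_1,L_2)$-smooth.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds. If $n\ge C\log d$ and $\min\{d,T\}\ge\log^C(4dT)$, then every protocol that solves (1) under Assumptions 1 and 2 has cost $\widetilde\Omega(d\mathcal N)$.*

This is tight for polylogarithmically many workers. Under Assumption 1 alone, the dependence on $n$ is also tight.

**Theorem 3.** *In the parameter range of Theorem 2, the least cost of a protocol that solves (1) under Assumption 1 is*
$$\widetilde\Theta\left(nd\cdot\min\left\{\frac{\Delta L_1^{1/2}L_2^{1/4}}{\varepsilon^{7/4}},\ \frac{d^{1/3}\Delta L_2^{1/2}}{\varepsilon^{3/2}}+d\right\}\right).$$

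**Corollary 1.** *In the setting of Theorem 3, let $\kappa,T\ge d^{2/3}$. A method that sends $\widetilde O(d)$ bits per worker per round needs $\widetilde\Omega(d^{1/3}T)$ rounds. A method that takes $\widetilde O(T)$ rounds must send, on average, $\widetilde\Omega(d^{4/3})$ bits per worker per round.*

In the regime of Corollary 1, the hard instance is a chain of about $T$ linear systems, each with condition number about $d^{1/3}$. One matrix serves for about $d^{2/3}$ consecutive systems, because a Lipschitz Hessian cannot be replaced faster. This layout, and a hierarchy of scales for hiding the chain, also appear in the oracle bound of [26]. For arbitrary protocols we need three further steps.

1. With $o(m^2)$ bits, the holders of $O(\log m)$ random $m\times m$ unitary matrices cannot locate most solutions of a family of systems involving their product, even with an exponentially long list of guesses (Lemmas 2–5).
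2. If each right-hand side is hidden behind the previous solution, the costs of the systems add up (Lemmas 6 and 7).
3. The chain can be encoded by smooth local functions whose sum has no stationary point before the end of the chain (Lemma 8).

## Appendix A. Iterate Update

Write $H=\nabla^2F(w_t)$. Set
$$\mu=\tfrac1{40\delta},\qquad\varrho=1-\sqrt\mu,\qquad D=(\kappa T\delta+10)^{10},\qquad q=\lceil3\mu^{-1/2}\log D\rceil.$$

> **Algorithm 2.**
>
> 1. If $B$ has an eigenvalue below $-2\delta$, return its eigenvector with the label *curvature*.
> 2. Put $P=B+4\delta I$, $\hat H=P^{-1/2}(H+\frac12I)P^{-1/2}$, $\hat g=P^{-1/2}\nabla F(w_t)$ and $p_{-1}=p_0=0$.
> 3. For $j=0,\dots,q$, use one exchange to obtain $\tilde r_j$ within $D^{-20}$ of $r_j=\hat Hp_j+\hat g$. If $\|\tilde r_j\|\ge D\varrho^j$, return $P^{-1/2}\tilde r_j$ with the label *curvature*. Otherwise set $p_{j+1}=p_j-\tilde r_j+\varrho^2(p_j-p_{j-1})$.
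> 4. Return $P^{-1/2}p_q$ with the label *Newton*.

## Appendix B. Proofs

### B.1 Basic identities and properties

We use the following standard facts.

**(F1)** Let $X_1,X_2,\dots$ be independent. Then $\sum_iI(X_i;Y)\le H(Y)$ for every discrete $Y$. For every event $\mathcal E$, the squared total variation distances between the laws of $X_i$ and of $X_i$ given $\mathcal E$ sum to at most $\log(1/\mathbb P(\mathcal E))$.

**(F2)** In a *blackboard protocol*, all players see all messages. Once the coins are fixed, the inputs consistent with a transcript form a product set.

**(F3)** (Schur–Weyl duality.) The isotypic components of $(\mathbb C^m)^{\otimes N}$ under $U(m)$ are indexed by the partitions $\mu$ of $N$ with at most $m$ rows. Let $\Pi_\mu$ be their projectors and $s_\mu$ the Schur polynomials. The irreducible representation $\mu$ has dimension
$$s_\mu(1^m)=\prod_{(i,i')\in\mu}\frac{m+i'-i}{\operatorname{hook}(i,i')}.$$
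For Haar $U$, we have $\mathbb E(UXU^*)^{\otimes N}=\sum_\mu\frac{s_\mu(X)}{s_\mu(1^m)}\Pi_\mu$. The projector $\Pi_\mu$ vanishes on $E^{\otimes N}$ if $\mu$ has more than $\dim E$ rows.

**(F4)** The number of eigenvalues of a Haar unitary matrix in a fixed arc is distributed as a sum of independent Bernoulli variables; see [18].

**(F5)** Let $X$ be a standard complex Gaussian matrix with $s$ columns, and let $D$ be fixed. Each of the following holds with probability at least $1-Ce^{-cs}$:

- $\|DX\|\le C(\|D\|_F+\sqrt s\|D\|)$;
- $\|DX\|_F\le\sqrt s(\|D\|_F+\|D\|)$;
- $\sigma_{\min}(X)\ge\sqrt s/4$, if $X$ has $\lfloor s/4\rfloor$ rows.

### B.2 Proof of Theorem 1

**Lemma 1.** *Suppose $\|B-H\|\le\delta$ and $F(w_t)\le F(0)$. A curvature output of Algorithm 2 satisfies $p^\top Hp\le-\|p\|^2/4$. A Newton output satisfies $\|(H+\frac12I)p+\nabla F(w_t)\|\le10^{-3}$.*

*Proof.* The claim for line 1 is immediate. After line 1 we have $P\succeq2\delta I$, $P\preceq H+5\delta I$ and $-\frac32I\preceq\hat H\preceq I$. Also $\|\hat g\|\le\sqrt{2\kappa T}$.

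The vectors $x_j=\varrho^{-j}r_j$ satisfy
$$x_{j+1}=2Xx_j-x_{j-1}+e_j,\qquad X=\frac{(1+\varrho^2)I-\hat H}{2\varrho},\qquad\|e_j\|\le D^{-10}.$$
Let $E$ be the spectral subspace of $\hat H$ for $[\mu,1]$. On $E$ we have $0\preceq X\preceq I$. The Chebyshev polynomials of the second kind satisfy $|U_j|\le j+1$ on $[-1,1]$. Hence the component of $\varrho^{-j}\tilde r_j$ in $E$ has norm at most $2(q+1)\|\hat g\|+1\le\sqrt\mu\,D$.

If line 3 returns, it follows that $\tilde r_j^\top\hat H\tilde r_j\le2\mu\|\tilde r_j\|^2$. Thus
$$p^\top(H+\tfrac12I)p\le2\mu\,p^\top Pp\le2\mu\,p^\top Hp+\tfrac14\|p\|^2,$$
which proves the first claim. If line 4 is reached, the residual is $\|P^{1/2}r_q\|\le2\sqrt{\kappa+5\delta}\,D^{-2}\le10^{-3}$. ∎

*Proof of Theorem 1.* Steps have length $1/2$ up to rounding, so $\|B-H\|\le\delta$ at every iteration. A point output in line 3 has gradient norm at most $\frac14+10^{-3}+\frac18<1$.

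Consider line 4 and put $a=u^\top Hu$. Up to rounding errors, $F$ changes by at most
$$-\tfrac12|\langle\nabla F(w_t),u\rangle|+\tfrac a8+\tfrac1{48}.$$
If $a\le-1/4$, this is at most $-1/96$. Otherwise the label is Newton, so $|\langle\nabla F(w_t),u\rangle|\ge\frac12(a+\frac12)-10^{-3}$, and the same bound follows.

All broadcast vectors and averaged answers are polynomially bounded. An inverse polynomial $\zeta$ therefore gives the accuracies required in both algorithms, and a decrease of at least $1/200$ per step. So there are $O(T)$ steps. The number of exchanges is $\widetilde O(\sqrt\kappa\,T)$ for the first choice of $\delta$. For the second it is $\widetilde O(T\sqrt\delta+d+dT/\delta)=\widetilde O(d^{1/3}T+d)$. ∎

### B.3 Proof of Theorem 2

Notation from Appendix A is not used below. Put $\lambda=\log(4dT)$ and $\delta=(dT)^{-2}$. The hypothesis makes $\lambda$ larger than any fixed constant. We use parameters
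$$m=\lfloor d/\lambda^3\rfloor,\qquad\lambda^2\le k\le m/\lambda^6,\qquad\rho=1-1/k,$$
and a power of two $N\in[2,T]$, subject to
$$k^3\le m\quad\text{or}\quad kN\le m/\lambda^6.\tag{2}$$
We write $\sigma$ for the uniform measure on a complex unit sphere, and $P_S$ for the orthogonal projector onto $S$.

#### B.3.1 Products of unitary matrices

The use of long products to destroy partial information follows the idea of interleaved group products [13]. The next lemma is the mixing estimate that we need. Its first step uses the Schur polynomial bound from spectrum estimation [15].

**Lemma 2.** *There is an absolute $c_1>0$ such that the following holds for large $m$. Let a law $\nu$ on $U(m)$ have Haar density at most $e^{c_1m^2}$. Suppose $\nu(Ax\in E)\le e^{c_1m}\sigma(E)$ for all unit $x$ and open $E$. Then*
$$\|\mathbb E_\nu A^{\otimes j}\|\le e^{-c_1j}\qquad(1\le j\le c_1m).$$

*Proof.* Fix $\alpha=e^{-60}$ and $r=\lfloor\alpha^2m/200\rfloor$. We take $c_1$ small in terms of $\alpha$. For a subspace $S$ of dimension $r$ and a tensor $g\in(\mathbb C^m)^{\otimes j}$, put
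$$\Sigma_S=P_S+e^{-30\alpha}P_{S^\perp},\qquad[g]=\sup_S\|\Sigma_S^{\otimes j}g\|.$$

*Step 1.* We show that for every integer $p\ge1$ with $jp\le\alpha^2mr$,
$$\big(\mathbb E_{\rm Haar}|\langle f,A^{\otimes j}g\rangle|^{2p}\big)^{1/2p}\le e^{3\alpha j}\|f\|\,[g].\tag{3}$$

First let $f\in E^{\otimes j}$ with $\dim E\le(1-\alpha)m$. Schur orthogonality and (F3) give
$$\mathbb E|\langle f,A^{\otimes j}g\rangle|^{2p}\le\sum_\mu\|\Pi_\mu f^{\otimes p}\|^2\frac{\|\Pi_\mu g^{\otimes p}\|^2}{s_\mu(1^m)},\qquad\frac{\|\Pi_\mu g^{\otimes p}\|^2}{s_\mu(1^m)}\le\frac{[g]^{2p}}{s_\mu(\Sigma_S^2)}.$$
Only partitions with at most $(1-\alpha)m$ rows contribute.

Let $\mu'$ be $\mu$ without its first $r$ rows. Counting only tableaux whose row $i$ is filled with $i$ for each $i\le r$ gives
$$s_\mu(\Sigma_S^2)\ge e^{-60\alpha|\mu'|}s_{\mu'}(1^{m-r}).$$
The rows of $\mu'$ have length at most $jp/r\le\alpha^2m$. So the $t$-th cell from the bottom of a column contributes at least $(\alpha m+t)/(\alpha^2m+t)$ to the product formula for $s_{\mu'}(1^{m-r})$. This ratio decreases in $t$, and
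$$\int_0^1\log\frac{\alpha+u}{\alpha^2+u}\,du>60\alpha.$$
Its geometric mean over any column is therefore at least $e^{60\alpha}$. Hence $s_\mu(\Sigma_S^2)\ge1$, and (3) holds for such $f$ without the factor $e^{3\alpha j}$.

For general $f$, let $D$ project onto $\lfloor(1-\alpha)m\rfloor$ random coordinates. The operator $\mathbb ED^{\otimes j}$ is diagonal, with entries at least $(1-2\alpha)^j$. So $f=\mathbb E[D^{\otimes j}f']$ with $\|f'\|\le e^{3\alpha j}\|f\|$. Minkowski's inequality gives (3).

Take the largest allowed $p$. The density bound and Hölder's inequality yield
$$\mathbb E_\nu|\langle f,A^{\otimes j}g\rangle|\le e^{4\alpha j}\|f\|\,[g].\tag{4}$$
Since $A^*$ is also Haar, (4) holds with $[f]\,\|g\|$ on the right as well.

*Step 2.* Call $\Sigma_S^{\otimes j}u$ with $\|u\|\le1$ an *atom*. Start from a unit tensor $g$. While the residual $g'$ has $[g']>e^{-10\alpha j}$, choose an atom $a$ with $b=\langle a,g'\rangle>e^{-10\alpha j}$ and subtract $ba$. Each subtraction lowers $\|g'\|^2$ by at least $b^2$.

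We obtain $g=g^\circ+g'$, where $[g']\le e^{-10\alpha j}$ and $\|g^\circ\|\le2$. The tensor $g^\circ$ is a positive combination of atoms with total weight at most $e^{10\alpha j}$. Decompose a unit tensor $f$ in the same way.

*Step 3.* Expanding the product and using $\|P+P'\|\le1+\|PP'\|$ for projectors, we get
$$\|\Sigma_{S'}A\Sigma_S\|\le e^{-30\alpha}+\|P_{S'}AP_S\|.$$
Take $1/4$-nets of the unit spheres of $S$ and $S'$. The second hypothesis gives
$$\nu(\|P_{S'}AP_S\|>\alpha)\le9^{4r}e^{c_1m}(1-\alpha^2/4)^{m-1}\le e^{-\alpha^2m/8}.$$
Thus $\mathbb E_\nu\|\Sigma_{S'}A\Sigma_S\|^j\le2e^{-28\alpha j}$. Apply this bound to the pair $(f^\circ,g^\circ)$, and apply (4) to $(f,g')$ and $(f',g^\circ)$. The result is
$$\mathbb E_\nu|\langle f,A^{\otimes j}g\rangle|\le5e^{-6\alpha j}.$$
This is at most $e^{-\alpha j}$ when $j\ge1/\alpha$. For smaller $j$, apply it to $f^{\otimes t}$ and $g^{\otimes t}$ with $t=\lceil1/\alpha\rceil$, and use Jensen's inequality. ∎

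Put $\ell=\lceil4c_1^{-1}\log m\rceil$. Let $A_1,\dots,A_\ell$ be independent Haar matrices in $U(m)$, and let
$$M=A_\ell\cdots A_1,\qquad G=(I-\rho M)^{-1}.$$

A *state of rank $q$* is a law of the following form. There are fixed $q$-dimensional subspaces $S_0,\dots,S_\ell$, and each $A_i$ maps $S_{i-1}$ onto $S_i$ in a fixed way. The remaining maps $A_i':S_{i-1}^\perp\to S_i^\perp$ are independent, and each is uniform on a subset of $U(m-q)$. The *deficiency* is the sum of $\log(1/\text{Haar measure})$ over these subsets.

A state is *good* if $q\le m/10$ and every $A_i'$ satisfies the hypotheses of Lemma 2 in dimension $m-q$. The next lemma adapts the density-restoring partition of [12].

**Lemma 3.** *There is an absolute $c_2>0$ such that every state of rank $0$ and deficiency at most $c_2m^2$ is a mixture of states, with weight at least $1/2$ on good states.*

*Proof.* Let $\mathcal A$ be the set on which $A_i'$ is uniform, and write $|\cdot|$ for Haar measure. Consider the pairs $(x,E)$, where $x$ lies in a countable dense set and $E$ is a finite union of sets from a countable base. List them so that each occurs infinitely often.

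At time $t$, let $\mathcal A^t$ be what remains of $\mathcal A$, and let $(x,E)$ be the current pair. Remove the piece $\{A\in\mathcal A^t:Ax\in E\}$ if its measure exceeds $e^{c_1m/2}\sigma(E)|\mathcal A^t|$. If the final remainder $\mathcal A^\infty$ has positive measure, it violates none of these inequalities. By approximation it satisfies them for all $x$ and all open $E$.

Reveal the time $t\le\infty$ at which $A_i'$ is removed. Then
$$\mathbb E\log(|\mathcal A|/|\mathcal A^t|)\le\int_0^1\log(1/u)\,du=1.$$
If $t<\infty$, also reveal $A_i'x$. This vector lies in $E$. By Jensen's inequality, the resulting section has expected deficiency at most
$$\log\frac{\sigma(E)}{|\text{piece}|}\le\log\frac1{|\mathcal A^t|}-\frac{c_1m}2.$$
Next reveal the successive images of $A_i'x$ under the later matrices, and the successive preimages of $x$ under the earlier ones. This does not increase the expected deficiency, and it produces a state of rank $q+1$.

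In one round, treat $i=1,\dots,\ell$ in turn until some $t$ is finite. Stop if none is, or if the rank reaches $\lfloor m/10\rfloor$. There are at most $q+1$ rounds, where $q$ is now the final rank. Hence
$$\mathbb E[\text{final deficiency}]+\tfrac12c_1m\,\mathbb Eq\le c_2m^2+\ell(\mathbb Eq+1).$$
Since $\ell\le c_1m/4$, Markov's inequality proves the lemma for small $c_2$. ∎

The following is a range-finder estimate in the style of [14].

**Lemma 4.** *There are $s=\Theta(m/k)$ and a fixed $B\in\mathbb C^{m\times s}$ with $\|B\|\le C$ such that the following holds with probability at least $1-Ce^{-cm/k}$. For $\Theta=GB/\sqrt k$ and every orthogonal projector $P$,*
$$\|\Theta\|\le C,\qquad\|G\|_F^2\le Cmk,\qquad\|PG\|_F^2\le C\frac{mk}s\|P\Theta\|_F^2+\frac{mk}8.\tag{5}$$

*Proof.* Apply (F4) and Chernoff's bound to the arcs $|\phi|\le2^i/k$. With the stated probability, the $t$-th largest singular value of $G$ is at most $C\min\{k,m/t\}$ for all $t$. This gives the second inequality.

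Let $s=\lceil C'm/k\rceil$. Write $G=V_1D_1V_1^*+V_2D_2V_2^*$, where $D_1$ contains the $\lfloor s/4\rfloor$ eigenvalues of largest modulus. Then $\|D_2\|_F^2\le Cmk/C'$.

Let $\sqrt m\,B$ be standard complex Gaussian, and put $B_i=V_i^*B$. By (F5), $\|B\|$ and $\|\Theta\|$ are bounded. The identity $V_1D_1B_1=GB-V_2D_2B_2$ and (F5) also give
$$\|PG\|_F\le\|PV_1D_1\|_F+\|D_2\|_F\le4\sqrt{m/s}\,\|PGB\|_F+9\|D_2\|_F.$$
Take $C'$ large, and fix $B$ by averaging. ∎

Call $M$ *typical* if (5) holds.

**Lemma 5.** *There are absolute $c_0,\rho_0\in(0,1)$ with the following property. Player $i$ holds $A_i$. A public-coin blackboard protocol with at most $c_2m^2/2$ bits outputs a list of at most $e^{90m/c_0}$ vectors. Let $X$ be the fraction of columns of $\Theta$ within distance $\rho_0$ of the list. Then, with probability at least $1-\delta$,*
$$\mathbb E[X\mid\text{transcript, coins}]\le1-c_0.$$

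*Proof.* By (F2) and Markov's inequality, with probability at least $1-\delta$ the conditional law has two properties. It is a state of rank $0$ and deficiency at most $c_2m^2$, and under it $M$ is atypical with probability at most $m^{-2}$. Fix such a transcript, which fixes the list. Apply Lemma 3, fix a good state, and put $P=P_{S_0^\perp}$.

*Much of $G$ lies outside $S_0$.* Write $M=M_0+\iota'U\iota^*$. Here $M_0=MP_{S_0}$ and the isometries $\iota,\iota'$ are fixed, and $U=A_\ell'\cdots A_1'$. By independence and Lemma 2, $\|\mathbb EU^{\otimes j}\|\le m^{-4j}$ for $j\le\lceil3k\log m\rceil$.

Expand $\operatorname{tr}(PM^t)$. The term without $U$ vanishes, because $M_0P=0$. A term with $j$ factors $U$ has the form $\operatorname{tr}(C_1U\cdots C_jU)$ with fixed contractions $C_i$. It equals the trace of a fixed contraction times $U^{\otimes j}$, so its expectation has modulus at most $m^{-3j}$. Therefore
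$$|\mathbb E\operatorname{tr}(PM^t)|\le(1+m^{-3})^t-1\qquad(1\le t\le\lceil3k\log m\rceil).$$
For larger $t$ we use the bound $m$. The identity $(1-\rho^2)GG^*=G+G^*-I$ now gives
$$(1-\rho^2)\,\mathbb E\|PG\|_F^2=m-q+2\operatorname{Re}\sum_{t\ge1}\rho^t\,\mathbb E\operatorname{tr}(PM^t)\ge m-q-1.$$
Thus $\mathbb E\|PG\|_F^2\ge0.44\,mk$.

*Correct guesses lie near $S_0$.* Fix a small absolute $\gamma>0$, and let $\rho_0\le\gamma$. If $M$ is typical, every column $\theta$ of $\Theta$ satisfies $\|M\theta-\theta\|\le C/\sqrt k\le\rho_0$. So a list vector $y$ within $\rho_0$ of a column satisfies $\|My-y\|\le3\rho_0$.

Given $A_2',\dots,A_\ell'$, this inequality confines $A_1'Py$ to a ball of radius $3\rho_0$. If $\|Py\|\ge\gamma$, it has probability at most $e^{c_1m}(C\rho_0/\gamma)^m$. Let $\mathcal B$ be the event that it holds for some list vector with $\|Py\|\ge\gamma$. Whatever the value of $c_0$, a small enough $\rho_0$ gives $\mathbb P(\mathcal B)\le e^{-m}$.

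Suppose that $M$ is typical, $\mathcal B$ fails and $X>1-\gamma$. Then $\|P\Theta\|_F^2\le C\gamma s$, and (5) gives $\|PG\|_F^2\le mk/4$ for small $\gamma$. Since $\|G\|_F^2\le mk^2$ always, in every good state
$$0.44\le\tfrac14+C\,\mathbb P(X\le1-\gamma)+Ce^{-m}+k\,\mathbb P(M\text{ atypical}).$$
Averaging over states gives $\mathbb P(X\le1-\gamma)\ge c$. Take $c_0=c\gamma$, and then choose $\rho_0$. ∎

#### B.3.2 A chain of hidden keys

We define a problem for $\ell$ *matrix players* and two *table holders*. It has $N$ stages, grouped into *phases* of $N_*$ stages. Here $N_*$ is the largest power of two not exceeding $\min\{N,m/(k\lambda^5)\}$.

Choose powers of two $1=N_0<N_1<\dots<N_I=N$ that include $N_*$ and satisfy
$$N_{a+1}/N_a\le\max\{2,\sqrt{N_a}\},\qquad I=O(\log\lambda).$$
Let $J=\lceil C\lambda\rceil$, and let $Q$ be an integer of order $(dT)^C$, with $C$ large.

**Matrices.** For each phase and each index in $[Q]$, every matrix player holds $J$ independent Haar matrices. Thus each phase and index define $J$ independent copies of $M$ and $\Theta$.

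Draw independent uniform *symbols* $v_0,\dots,v_N\in[Q]\times[s]^J$. Only $v_0$ is public. A phase that begins with stage $j$ uses the index in $v_{j-1}$. In every stage $j$, the symbol $v_{j-1}$ selects one column from each of the $J$ copies of $\Theta$ in use. Let $\theta_j\in\mathbb C^{Jm}$ be their concatenation.

**Keys.** Let $\mathcal K$ consist of the points of $(Jm)^{-1/2}(\mathbb Z+\mathrm i\mathbb Z)^{Jm}$ whose $J$ blocks each have norm at most $r_*/\sqrt J$. Here $r_*\ge10$ is a large absolute constant. By comparing volumes, a ball of radius $20$ contains at most $e^{9Jm}$ points of $\mathcal K$.

Put $K_0=0$. For $j\ge1$, the *key* $K_j\in\mathcal K$ is the result of a fixed blockwise computation of $\theta_j/(\rho_0\sqrt J)$. Sum $O(k\lambda)$ terms of the series $\sum_t\rho^tM^t$ applied to the selected column of $B$, rounding to $O(\lambda)$ bits per coordinate after each multiplication. Then rescale and take a nearest admissible block.

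If a copy is typical, the error in its block is at most $J^{-1/2}$. Given the symbols, the matrix players can compute $K_j$ with $O(mk\lambda^4)$ bits.

**Tables.** The *payload* $Z_j$ consists of $v_j$ and the keys $K_{\max\{j-N_a,0\}}$ for $0\le a\le I$. Identify the set $\mathcal Z$ of possible payloads with a cyclic group, and put $p=e^{-10Jm}$.

In a *null table*, each $u\in\mathcal K$ independently receives a switch in $\{0,1,2\}$, with probabilities $1-p,\ p/2,\ p/2$. Both holders know the *cloud*, which is the set of points with nonzero switch. Holder $w$ also knows entries $x_w(u)\in\mathcal Z\cup\{\bot\}$. If the switch at $u$ equals $w$, then $x_w(u)$ is $\bot$ with probability $1/2$ and uniform in $\mathcal Z$ otherwise. For other switch values, $x_w(u)=\bot$.

For $j\ge1$, table $j$ is an independent null table that is then *planted*. This means that $K_j$ is put in the cloud, and its two entries are drawn uniformly subject to $x_1(K_j)+x_2(K_j)=Z_j$. Table $0$ is public and contains only its planted point.

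Put $\tau=\lfloor c_2m^2/(4s)\rfloor=\Theta(mk)$. Fix a deterministic blackboard protocol, padded with zeros after it ends. For a transcript prefix $\pi$ and given keys and payloads, define $p_j(\pi)$ as follows. It is the probability that both holders are consistent with $\pi$ when tables $1,\dots,j$ are planted and all later tables are null.

The next lemma is a disjointness estimate in the spirit of [21].

**Lemma 6.** *If $p_{j-1}(\pi)\ge\delta2^{-N\tau-1}$, there is a set $\mathcal H_j(\pi)\subset\mathcal K$ of size at most $e^{21Jm}$, depending only on $\pi$ and $(K_i,Z_i)_{i<j}$, such that*
$$K_j\notin\mathcal H_j(\pi)\ \Longrightarrow\ p_j(\pi)\ge(1-\delta)\,p_{j-1}(\pi).$$

*Proof.* Let $\mathcal E$ be the consistency event under the law that defines $p_{j-1}$. Let $\Omega$ consist of all switches and all planted entries. Given $\Omega$, the entries are independent.

For a point $u$ of table $j$, let $e_u$ be the total variation distance between the laws of its entries given $(\Omega,\mathcal E)$ and given $\Omega$. Put $e_u'=|\mathbb P(u\in\text{cloud}\mid\mathcal E)-p|$. By (F1),
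$$\sum_u\big(\mathbb E[e_u\mid\mathcal E]^2+e_u'^2\big)\le2\log(1/\mathbb P(\mathcal E)).$$
Hence $\mathcal H_j(\pi)=\{u:\mathbb E[e_u\mid\mathcal E]+e_u'>p\delta/10\}$ has the required size.

Fix $u$ and all of $\Omega$ except the switch at $u$, and put $u$ in the cloud. Let $f(x)$ and $g(x)$ be the consistency probabilities of the two holders when their entry at $u$ is $x$. For uniform $x\in\mathcal Z$, set
$$e=g(\bot)\,\mathbb E|f(x)-f(\bot)|+f(\bot)\,\mathbb E|g(x)-g(\bot)|.$$
Planting any payload $Z$ at $u$ gives consistency probability $\mathbb E[f(x)g(Z-x)]\ge f(\bot)g(\bot)-e$. Without planting, the probability is at most $f(\bot)g(\bot)+e/4$.

The two summands of $e$ are at most $4\,\mathbb P(\mathcal E\mid\Omega)\,e_u$, evaluated with the switch equal to $1$ and $2$ respectively. Averaging, for $K_j=u$ we obtain
$$p_j(\pi)\ge\mathbb P(\mathcal E)\Big(1-\frac{e_u'}p-\frac{10}p\,\mathbb E[e_u\mid\mathcal E]\Big).\qquad∎$$

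Set $\mathcal H_j(\pi)=\emptyset$ when the hypothesis of Lemma 6 fails.

**Lemma 7.** *A blackboard protocol with at most $c_0(N-1)\tau/8$ bits that outputs at most $m$ points has, with probability at least $c_0/16$, no output within distance $2$ of $K_N$.*

*Proof.* We may fix the coins. Given the matrices and symbols, define an *ideal run* through prefixes $\pi_0,\pi_1,\dots,\pi_N$, where $\pi_0$ is empty.

Stage $j$ starts at $\pi_{j-1}$. At the current prefix $\pi$, the stage stops if it has produced $\tau$ bits or if $K_j\in\mathcal H_j(\pi0)\cup\mathcal H_j(\pi1)$. Otherwise it produces one more bit. A matrix player speaks according to its input. A holder's bit equals $b$ with probability $p_{j-1}(\pi b)/p_{j-1}(\pi)$, and is $0$ if the denominator vanishes. The stage ends at $\pi_j$.

We first prove two claims about the ideal run.

- **(a)** $K_j\in\mathcal H_j(\pi_{j-1})$ with probability $O(J\delta)$. The same holds for any set of size at most $e^{21Jm}$ determined by $\pi_{j-1}$.
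- **(b)** Stage $j$ has length $\tau$ with probability at least $c_0/4$.

*Simulation.* The matrix players can perform the ideal run by themselves. At stage $j$ they draw $v_{j-1}$ publicly, compute $K_j$, and sample the holders' bits with public coins. The symbol $v_{j-1}$ is independent of the matrices and of the history before stage $j$.

Let $Y$ be that history at the start of a phase. By (F1), the mutual information between $Y$ and the matrices with a random index is at most $H(Y)/Q\le\delta^2$. By Pinsker's inequality, at a cost of $\delta$ in total variation, we may treat the selected matrices as Haar and independent of $Y$ and the index.

Given $Y$, the players' inputs are independent. Each player can therefore resample its other matrices from $Y$, its selected matrices and an independent seed. Regard $Y$, the index and the seeds as public coins. The phase is then a protocol on the selected matrices, with at most $N_*(\tau+O(mk\lambda^4))\le c_2m^2/4$ bits.

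*Reduction to one copy.* Let $\mathcal H\subset\mathcal K$ have size at most $e^{22Jm}$. Consider the members of $\mathcal H$ that share their first $l-1$ blocks with $K_j$. Let $\mathcal L_l$ be the set of blocks that occur in position $l$ in at least a fraction $e^{-88m/c_0}$ of them. Then $|\mathcal L_l|\le e^{88m/c_0}$.

Let $X_l$ indicate that copy $l$ is typical and that block $l$ of $K_j$ lies in $\mathcal L_l$. Multiplying the fractions along $K_j$ shows that
$$K_j\in\mathcal H\text{ and all copies typical}\ \Longrightarrow\ \sum_lX_l\ge(1-c_0/4)J.\tag{6}$$
Moreover, $X_l=1$ implies that the selected column of copy $l$ is within $\rho_0$ of the list $\rho_0\sqrt J\,\mathcal L_l$.

*Proof of (a).* Let $\mathcal H$ be the union of the given set over all $s^J$ column choices in $v_{j-1}$. Then $\mathcal L_l$ does not depend on the column selected in copy $l$. Apply Lemma 5 to copy $l$, treating the other copies and their columns as public coins.

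Now condition only on the history and on the copies and columns numbered below $l$. By Markov's inequality, the conditional mean of $X_l$ is at most $1-c_0/2$, except with probability $2\delta/c_0$. Azuma's inequality and (6) prove (a).

*Proof of (b).* Run stage $j$ for all $\tau$ bits, ignoring the other stopping condition. This does not require $K_j$. Let $\mathcal H$ be the union of the sets tested along the way. An early stop implies $K_j\in\mathcal H$.

Treat the copies other than $l$, and their columns, as public coins. The players can repeat this run once for each of the $s$ columns of copy $l$. This costs $s\tau\le c_2m^2/4$ further bits. Lemma 5, applied to the union of the resulting $s$ lists, gives $\mathbb EX_l\le1-c_0+\delta$. Markov's inequality and (6) prove (b).

*Comparison with the real run.* Call stage $j$ *bad* if $K_j\in\mathcal H_j(\pi_{j-1})$ or $p_{j-1}(\pi_j)<\delta2^{-N\tau-1}$. If it is not bad, the stopping rule ensures $K_j\notin\mathcal H_j(\pi_j)$, so $p_j(\pi_j)\ge(1-\delta)p_{j-1}(\pi_j)$.

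Fix the matrices and symbols, and a path that is consistent with them and has no bad stage before $j$. Its ideal probability through stage $j$ is
$$\prod_{i\le j}\frac{p_{i-1}(\pi_i)}{p_{i-1}(\pi_{i-1})}\le(1-\delta)^{1-j}\,p_{j-1}(\pi_j).\tag{7}$$
There are at most $2^{N\tau+1}$ prefixes. So (a) and (7) bound the probability of any bad stage by $O(NJ\delta)$. For a path with no bad stage, (7) also shows that its real probability $p_N(\pi_N)$ is at least $(1-\delta)^N$ times its ideal probability. The possible endpoints $\pi_N$ form a prefix-free set.

By (b), with ideal probability at least $c_0/8$ the prefix $\pi_{N-1}$ has length at least $c_0(N-1)\tau/8$. It then determines the outputs. At most $me^{9Jm}$ points of $\mathcal K$ lie within distance $2$ of them, and by (a) these include $K_N$ with probability $O(J\delta)$. The real failure probability is therefore at least
$$(1-\delta)^N\big(c_0/8-O(NJ\delta)\big)\ge c_0/16.\qquad∎$$

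#### B.3.3 Encoding the chain by smooth functions

Call a cloud point *isolated* if no other point of its cloud lies within distance $20$. Call an instance *regular* if every product $M$ in use is typical and every key is isolated. An instance is regular with probability $1-O(NJ\delta)$.

**Lemma 8.** *There is $\Lambda=\lambda^{O(1)}$ such that each of the $\ell+2$ players can form, from its own input, a $(\Lambda k^2,\Lambda)$-smooth function on $\mathbb R^d$. The sum $P$ of these functions satisfies $P(0)-\inf P\le\Lambda N$. On regular instances, a fixed linear map sends every point with $\|\nabla P\|\le1/\Lambda$ to within distance $2$ of $K_N$.*

*Proof.* Identify complex spaces with real ones. Fix a smooth function $S$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $S'>0$ in between. Put
$$h(y)=\sqrt{1+\|y\|^2}-1,\qquad\beta(y)=S(5-\|y\|),\qquad\tilde\beta(y)=S(6-\|y\|),$$
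$$\operatorname{sat}(y)=S(r_*+3-\|y\|)\,y.$$
Their derivatives of orders $1$ to $3$ are bounded independently of the dimension. We call a term $h(y-y_*)$ a *spring* with *target* $y_*$.

We build functions for blocks of $N_0,N_1,\dots,N_I$ consecutive stages in turn. The *context* of a block is the pair $(K_j,v_j)$ of the stage preceding it. At each level we define a function $P_c$ for every block and every possible value $c$ of the context. We also define a base function $\bar P$, a scale $R$ and a threshold $\eta$.

Each function is a sum of shares, one computable by each player. Public terms go to the first player. The variables include a *core* $\xi$, common to all levels, and an *output* $o$. For a small absolute $\gamma$, we maintain three properties.

- **(I1)** On a regular instance with the true context, $\|\nabla P_c\|\le\eta$ implies that $o/R$ is within distance $2$ of the last key of the block.
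- **(I2)** We have $P_c-\bar P\ge-\gamma R$ everywhere, and $P_c-\bar P\le\gamma R$ when $\|\xi\|\le2\lambda^2$. When $\|\xi\|\ge2\lambda^2$, both functions have radial derivative in $\xi$ at least $1$. Also $\bar P(0)-\inf\bar P\le R$.
- **(I3)** Each share of $\bar P$ is $(\Lambda k^2,\Lambda)$-smooth. Each share of $P_c-\bar P$ has third derivative at most $\Lambda$, and $q$-th derivative at most $\Lambda\min\{R,k^2\}R^{2-q}$ for $q=0,1,2$.

**One stage.** Fix a phase and an index. Let $A_i$ and $B$ now act blockwise on the $J$ copies. The core is $\xi=(a,\xi_0,\dots,\xi_\ell)$, with $a\in\mathbb C^{Js}$ and $\xi_i\in\mathbb C^{Jm}$. Define
$$r_0=\xi_0-\rho\xi_\ell-Ba/\sqrt k,\qquad r_i=\xi_i-A_i\xi_{i-1},\qquad V=\sum_{i=0}^\ell k^6\varphi(\|r_i\|^2/k^4).$$
Here $\varphi$ is smooth and nondecreasing, equals the identity on $[0,1]$, and is constant on $[2,\infty)$. Term $i\ge1$ of $V$ belongs to matrix player $i$.

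Each term of $V$ has $q$-th derivative $O(k^{6-2q})$ for $0\le q\le3$. The function $V$ is nonnegative and radially nondecreasing. On $\|\xi\|\le2\lambda^2$ it equals $k^2\sum_i\|r_i\|^2\le Ck^2\lambda^4$.

Let $\chi$ be smooth and convex, zero on $[0,\lambda^2]$, and of slope $\lambda$ on $[\lambda^2+1,\infty)$. Let $e_c\in\mathbb C^{Js}$ indicate the columns selected by $c$. Put $R=\lambda^{10}$, $\eta=\lambda^{-20}$, and
$$P_c=V+\chi(\|\xi\|)+h(a-e_c)+h\Big(\frac oR-\operatorname{sat}\frac{\xi_0}{\rho_0\sqrt J}\Big).$$
Let $\bar P$ be the same function with both targets equal to zero. Properties (I2) and (I3) are immediate.

Suppose $\|\nabla P_c\|\le\eta$. Then $\|\xi\|\le2\lambda^2$. The gradient in $o$ shows that the argument of the last spring is $O(R\eta)$. So the sum of the other three terms has gradient $O(R\eta)$.

That sum is convex on the ball $\|\xi\|\le2\lambda^2$. It vanishes at the point with $a=e_c$ and all $r_i=0$, which has norm $O(\lambda)$. Its value is therefore $O(\lambda^2R\eta)=O(\lambda^{-8})$. Since $\|\xi_0-\Theta a\|\le k\sum_i\|r_i\|$, we get $\|\xi_0-\theta_j\|=O(\lambda^{-3})$. This proves (I1).

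**Passing to the next level.** Suppose a block consists of $b$ sub-blocks, with functions $P_{i,c}(x)$ for $1\le i\le b$. In this step, write $K_0,\dots,K_b$ and $c_0,\dots,c_b$ for the keys and contexts at their boundaries. Put
$$R^+=C_*bR,\qquad\eta'=\eta/C_*,\qquad\eta^+=\eta/C_*^2,$$
where $C_*$ is a large constant chosen after $\gamma$. Note that $b^2\le R$ and $\eta'C_*\le\gamma$.

We add variables $t\in\mathbb R$ and $y^0,y^1,\hat o\in\mathbb C^{Jm}$. They are written in units of $R$, so the actual coordinates are $Rt$, $Ry^e$ and the new output $o^+=R\hat o$. The variable $t$ measures progress, and $y^{i\bmod2}$ stores $K_i$. Put
$$\beta_i=\beta(y^{i\bmod2}-K_i),\qquad\tilde\beta_i=\tilde\beta(y^{i\bmod2}-K_i).$$
Define $\Psi$ and $D$ by $\Psi(0)=0$, $D(-2)=1$ and
$$\Psi'(t)=2S(t+2)-1,\qquad D'(t)=2S(t+2)-2S(t-7b).$$

We first ignore who knows the keys, and consider
$$P^\circ=\bar P(x)+g\cdot(P_{i,c_{i-1}}-\bar P)(x)+R\Big[\Psi(t)-D(t)W+\eta'\sum_{e=0,1}h(y^e-y^e_*)+\eta'h(\hat o-o_*)\Big].\tag{8}$$
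The quantities $g$, $y^e_*$ and $o_*$ are zero unless specified below. Put $E(u)=S(u)-S(u-2)$.

- For $t\le0$, let $W=\beta_0$ and $y^0_*=S(-t)K_0$. This target is taken from the context.
- For $t=6(i-1)+u$ with $1\le i\le b$ and $0\le u\le6$, let
$$W=\big[1-(1-S(u-4))(1-\beta_{i-1})\big]\big[1-S(u-1)(1-\beta_i)\big],\qquad g=E(u)\tilde\beta_{i-1},$$
$$y_*^{i\bmod2}=E(u)\operatorname{sat}(o/R),\qquad y_*^{(i-1)\bmod2}=E(u-3)\tilde\beta_iK_{i-1}.$$
- For $t\ge6b$, let $W=\beta_b$ and $o_*=S(t/b-6)\,C_*b\,\beta_bK_b$.

These pieces join smoothly. For $u\in[1,2]$ the old key forces the new one. For $u\in[4,5]$ the new key forces the old one.

*Stationary points of $P^\circ$.* Suppose $\|\nabla P^\circ\|\le C\eta^+$. As a function of $\xi$, $P^\circ$ is a convex combination of $\bar P$ and $P_{i,c_{i-1}}$ plus a constant. So (I2) gives $\|\xi\|\le2\lambda^2$.

The term containing $g$ and the springs then contribute $O(\gamma)$ to the gradient in $(t,y^0,y^1)$, with one exception. The $y$-gradient of the output spring is a multiple of $\nabla\beta_b$, with coefficient at most $r_*\gamma b\le D/2$. In all cases,
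$$|\Psi'-\partial_t(DW)|\le C\gamma,\qquad\|\nabla_yW\|\le C\gamma.\tag{9}$$
Choose $\gamma$ so small that
$$\beta\ge\tfrac13\ \text{ and }\ \|\nabla\beta\|\le3C\gamma\quad\Longrightarrow\quad\beta\ge1-1/r_*.\tag{10}$$

We also use a *forcing argument*. Suppose $y^e_*$ is within distance $2$ of a key $K$, and $y^e$ occurs only in its spring and through $\beta(y^e-K)$ in $W$. Then $\|y^e-K\|<4$. Otherwise, in the direction of $y^e-K$, the spring has derivative at least $\eta'/4$ and $-DW$ has nonnegative derivative.

There are five cases.

1. *Let $-1\le t\le6b$, with $u\notin(1,2)\cup(4,5)$ if $t\ge0$.* Then $\partial_tW=0$, and $W$ is one factor $\beta$ or a product of two. By (9), $W=\frac12+O(\gamma)$. By (9) and (10), each factor is at least $0.9$. This is a contradiction.

2. *Let $u\in(1,2)$.* If $\beta_{i-1}=0$, then $\partial_t(DW)=0$, contradicting (9). Otherwise $g=1$, and $\|\nabla P_{i,c_{i-1}}(x)\|\le C\eta'\le\eta$. By (I1), the target of $y^{i\bmod2}$ is within distance $2$ of $K_i$. Forcing gives $\beta_i=1$ nearby. Hence $W=\beta_{i-1}$ nearby, and the argument of case 1 applies.

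3. *Let $u\in(4,5)$.* If $\beta_i=0$, we again contradict (9). Otherwise the target of $y^{(i-1)\bmod2}$ is $K_{i-1}$. Forcing gives $W=\beta_i$ nearby, and the argument of case 1 applies.

4. *Let $t\le-1$.* Forcing gives $W=1$. But $\Psi'-D'=-1$, contradicting (9).

5. *Let $t\ge6b$.* By (9), $D'\beta_b=1+O(\gamma)$. By (10), $\beta_b\ge1-1/r_*$. Therefore $D'<2$ and $t>7b$. The output spring gives $\|\hat o-C_*b\,\beta_bK_b\|\le1$, so $\|o^+/R^+-K_b\|\le2$.

Only case 5 is possible, and it gives the conclusion of (I1).

*Distributing $P^\circ$ among the players.* Choose public vectors $\mathbf c(u,x)$, for $(u,x)\in\mathcal K\times\mathcal Z$, of norm $100$ and with pairwise angles at least $60^\circ$. Dimension $O(\log|\mathcal K\times\mathcal Z|)$ suffices. Put $\mathbf c(u,\bot)=0$.

Let $\omega_i(t)\in[0,1]$ be smooth, equal to $1$ on $[6i-5,6i+5]$ and to $0$ outside $[6i-6,6i+6]$. For $i=0$ extend it by $1$ to the left, and for $i=b$ extend it by $1$ to the right.

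Add variables $z^e=(z^e_1,z^e_2)$ for $e=0,1$, again in units of $R$. Holder $w$ adds the terms $R\,C'b\,h(z_w^e-z^e_{w,*})$ with targets
$$z^e_{w,*}=\sum_{i\equiv e\ (\mathrm{mod}\ 2)}\omega_i(t)\sum_uS(8-\|y^e-u\|)\,\mathbf c(u,x_w(u)).$$
Here $u$ runs over the isolated cloud points of the table at boundary $i$. The summands have disjoint supports.

The hidden data enter (8) only through the expressions
$$\beta_i,\qquad\tilde\beta_iK_{i-1},\qquad\tilde\beta_i\cdot(P_{i+1,c_i}-\bar P),\qquad\beta_bK_b.$$
Each has the form $\Phi(K_i,Z_i)$, because the payload $Z_i$ at boundary $i$ contains $K_{i-1}$ and the symbol of $c_i$. Each vanishes when $\|y^{i\bmod2}-K_i\|\ge6$, and is used only where $\omega_i=1$. Replace it by
$$\sum_{u\in\mathcal K,\ x_1,x_2\in\mathcal Z}\beta\big(z^{i\bmod2}-(\mathbf c(u,x_1),\mathbf c(u,x_2))\big)\,\Phi(u,x_1+x_2).\tag{11}$$
The summands again have disjoint supports, and every player can compute its share. Call the resulting function $P^+$. Let $\bar P^+$ be obtained by setting $g$, $W$ and all new targets to zero.

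Consider the open set where $\|z^e_w-z^e_{w,*}\|<1$ for all $e,w$. There a summand of (11) can be active only if both holders have an entry other than $\bot$ at $u$, and these entries are $x_1,x_2$. This forces $u=K_i$ and $x_1+x_2=Z_i$. That summand has weight $1$ whenever $\|y^{i\bmod2}-K_i\|\le7$. So on this set $P^+$ equals $P^\circ$ plus the four $z$-springs.

Now suppose $\|\nabla P^+\|\le\eta^+$. As before, $\|\xi\|\le2\lambda^2$. The terms other than the $z$-springs have $z$-gradient $O(b)$, with a constant independent of $C_*$. For a large constant $C'$, the point therefore lies in the open set above. On that set each $z$-spring has $z$-gradient at most $\eta^+$, and so has total gradient $O(\eta^+)$. Hence $\|\nabla P^\circ\|\le C\eta^+$, and (I1) follows.

*The remaining properties.* We have $P^+-\bar P^+\ge-CbR$ everywhere, and $P^+-\bar P^+\le CbR$ when $\|\xi\|\le2\lambda^2$. For large $C_*$, $CbR\le\gamma R^+/2$. The radial condition is preserved by convex combinations, and the gap of $\bar P^+$ is at most $3R$. This proves (I2).

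The factors multiplying the shares of $P_{i,c}-\bar P$ have $q$-th derivatives $O(R^{-q})$. The other new terms have $q$-th derivatives $O(b^qR^{1-q})$ for $q=1,2,3$. So (I3) holds with $\Lambda$ multiplied by a constant.

**Changing the matrices.** Up to block length $N_*$, we carry out the construction for each phase and index, keeping $V$ in both $P_c$ and $\bar P$. At block length $N_*$, the context determines the index. If $N=N_*$, we are finished.

Otherwise, remove $V$ from $\bar P$ at this level, so that $\bar P$ no longer depends on the phase or index. By (2), $k^3\le m$, and so
$$R\ge\lambda^{10}N_*\ge\lambda^5k^2/2.$$
Hence $0\le V\le\gamma R/2$ on $\|\xi\|\le2\lambda^2$, and (I2) still holds. The bounds $O(k^{6-2q})$ on the terms of $V$ preserve (I3). The recursion continues unchanged.

There are $O(\log\lambda)$ levels, and each loses a constant factor. At the top level, $R/N$, $1/\eta$ and $\Lambda$ are therefore $\lambda^{O(1)}$. The top context is public, and (I2) bounds the gap by $2R$. The number of real variables is $O(J\ell m+I^2Jm)\le d$, and we pad with unused coordinates. ∎

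*Proof of Theorem 2.* Enlarge $\Lambda$ so that $\Lambda\ge\lambda^{10}$. Put
$$k_*=\min\{\sqrt\kappa,\max\{d^{1/3},d/T\}\},\qquad k=\max\{\lambda^2,k_*/\lambda^2\},$$
and let $N$ be the largest power of two not exceeding $T/\Lambda^6$. If $k_*\le d^{1/3}$ or $k=\lambda^2$, then $k^3\le m$. Otherwise $kN\le d/\Lambda^6\le m/\lambda^6$. Thus the parameters are admissible and satisfy (2).

Split the workers into $\ell+2$ groups of nearly equal size, one for each player. If a player has share $P'$ and its group has $n'$ workers, give each of them the function
$$w\mapsto(n/n')\,\Lambda^5P'(w/\Lambda^4).$$
This function is $(k^2/\Lambda,1)$-smooth, and $k^2/\Lambda\le\kappa$. The average is $F(w)=\Lambda^5P(w/\Lambda^4)$, whose gap is at most $\Lambda^6N\le T$. Assumptions 1 and 2 therefore hold. Moreover, $\|\nabla F(w)\|\le1$ implies $\|\nabla P(w/\Lambda^4)\|\le1/\Lambda$.

The players can simulate any protocol for (1) on a blackboard, since the server has no input. Repeat it a constant number of times. By Lemma 8, with probability greater than $1-c_0/16$, one of the outputs gives a point within distance $2$ of $K_N$. By Lemma 7, the cost is
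$$\Omega(N\tau)=\Omega(Nmk)=\widetilde\Omega(d\,k_*T)=\widetilde\Omega(d\mathcal N).\qquad∎$$

### B.4 Proof of Theorem 3

The upper bound is Theorem 1. For the lower bound we use symmetrization [20].

In the term $V$, replace each matrix by a nearest point of a sufficiently fine finite net of $U(m)$. The one-stage estimate has slack, so Lemma 8 remains true. The rescaled shares $\Lambda^5P'(\cdot/\Lambda^4)$ now belong to a fixed finite set of functions $\phi_1,\dots,\phi_r$.

Using public coins, draw $g_1,\dots,g_{n-1}$ as combinations of the $\phi_a$ with independent uniform coefficients in $\{1,\dots,U\}$. Put $g_n=-\sum_{i<n}g_i$. Assign the $\ell+2$ players to distinct random workers among the first $n-1$.

An assigned worker $i$ receives $g_i$ plus $n$ times its player's rescaled share. Every other worker receives $g_i$. The average is the same $F$ as before, so Assumption 1 holds.

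Fix the players' inputs. The coefficients of $f_1,\dots,f_{n-1}$ are uniform on a shifted box, and $f_n$ is determined by them and by $F$. As $U\to\infty$, the workers' inputs become independent of the assignment in total variation. A protocol of cost $\mathcal C$ therefore uses, in expectation, at most $(\ell+2)\mathcal C/(n-1)+o(1)$ bits on the assigned links.

The server and the unassigned workers have only public information, so the players need to write only the bits on the assigned links. Abort when their number exceeds ten times the bound above. The simulation still succeeds with probability greater than $1/2$ on every input. Repeating it a constant number of times and applying Lemma 7 gives $(\ell+2)\mathcal C/(n-1)=\widetilde\Omega(d\mathcal N)$. Hence $\mathcal C=\widetilde\Omega(nd\mathcal N)$. ∎

*Proof of Corollary 1.* If $\kappa,T\ge d^{2/3}$, then $\mathcal N\ge d^{1/3}T$. By Theorem 3, the number of rounds times the average number of bits per worker per round is $\widetilde\Omega(d^{4/3}T)$. ∎
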